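# Which Membership Queries Suffice for Automata Learning? A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active learner for automata relies on a teacher who reveals, on request, whether a word is accepted. How little may the teacher reveal before efficient learning becomes impossible?

We study this question for all *local* queries, in which the learner names a fixed number of words and the teacher chooses a true statement about their labels. Every local query is *void*, *weak*, or *strong*, and a finite test tells which. Void queries are useless. Strong queries can replace membership queries in any learner. Weak queries cannot, and yet every one of them suffices to learn deterministic finite automata (DFAs) in polynomial time, with majority votes of automata as hypotheses. For instance, a teacher who answers 100 membership queries at once may lie in 99 of them, in every round.

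For an infinite family of weak queries, we also give a polynomial learner whose hypotheses are ordinary DFAs. Hence there is an infinite, strictly descending chain of adequate teachers below Angluin's "minimally adequate" one.

## 1 Introduction

Angluin's minimally adequate teacher [2] holds a regular language and offers two services:

1. It answers *membership queries* by telling whether a word is in the language.
2. It answers *equivalence queries* by accepting a hypothesis or returning a word on which the hypothesis is wrong.

With these, algorithms such as $L^*$ [2] and $L^\#$ [25] find the hidden automaton in polynomial time. Equivalence queries alone do not suffice. This is a theorem if hypotheses are DFAs [4], and it follows from cryptographic assumptions for all efficiently evaluable hypotheses [15].

Wißmann [26] describes learning games by a *game type* and a *semantics*, so that the kind of query becomes a parameter. He asks whether the choice of membership query affects the bound on queries, and shows that $L^\#$ has the same bound for two versions. Both versions report the true output for the queried word. We take up the question for all queries about the labels of boundedly many words, including those that never have to disclose a single label. Our contributions are as follows.

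1. We divide these queries into three classes and determine which classes admit polynomial learners (Theorem 3.7). We do so for exact counterexamples and for *blurred* ones, where the teacher returns two words of which at least one is a counterexample.
2. The main step is a learner that works with **every** non-void query (Theorem 4.5). For fixed arity, it runs in deterministic polynomial time and receives $O(kn\log(knm))$ counterexamples. Here $k$ is the number of input symbols, $n$ the number of states, and $m$ the maximum length of a counterexample. Its hypotheses are majority votes of nondeterministic automata.
3. If every response excludes some combination of labels for some two of the words, then DFA hypotheses suffice (Theorem 6.4). This yields the descending chain of teachers in Angluin's own game (Corollary 6.6).

We do not know whether DFA hypotheses suffice for all non-void queries.

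## 2 Key Ideas & Number Guessing

The difficulties already appear in the following game.

> *The teacher holds a language $L$. The learner names two words, and the teacher picks one of them. If exactly one of the words is in $L$, the teacher must pick that one. Otherwise the choice is free.*

We call this query *forced comparison*. Suppose the learner knows an accepted word $p$ and a rejected word $q$. A teacher who ranks $w$ below $p$ and above $q$ has still said nothing about $w$.

**Example 2.1 (Number guessing).** Read the words in $\{0,1\}^\ell$ as binary numbers, and give all other words the value $\infty$. For $0\le\theta\le 2^\ell-2$, the language
$$L_\theta=\{x\in\{0,1\}^\ell \mid x\le\theta\}$$
has a DFA with at most $2\ell+2$ states. With membership queries, binary search finds $\theta$. In a forced comparison, the teacher can always pick a word of least value, and this response is valid for every $\theta$.

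So we cannot hope to recover the answers that an existing learner asks for. We use three ideas instead.

1. **Ask a table that does not depend on the answers.** After all comparisons among $N$ words, at most $N+1$ labellings of these words remain. Every non-void query gives a similar polynomial bound. We therefore use a single table, consisting of all prefixes of counterexamples followed by all suffixes of counterexamples.
2. **Do not repair the table.** Making the table closed and consistent would require different new words for each labelling, and each new word would create more labellings. Instead, we turn each labelling into a nondeterministic automaton whose size can only grow.
3. **Let the smallest automata vote.** A counterexample to their majority vote eliminates half of them or forces them to grow. Thus logarithmically many new words raise the minimum size, and the table stays small.

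## 3 Local Queries and Their Games

**Notation 3.1.** The input alphabet $A$ has $k\ge 2$ symbols, including $0$ and $1$. We write $2=\{0,1\}$ and regard languages as maps $A^*\to 2$. An automaton is identified with its language when applied to a word. The truth value of a statement $\varphi$ is $[\varphi]\in 2$. The word $x_{>j}$ is $x$ without its first $j$ symbols.

**Definition 3.2.** A *local query* of arity $c\ge 1$ is a set $\Gamma$ of subsets of $2^c$ whose union is $2^c$. Its elements are called *responses*.

The learner names $c$ words, not necessarily distinct. The teacher returns any response that contains their vector of labels.

**Example 3.3.**

- The membership query is $\mathsf{MQ}=\{\{0\},\{1\}\}$.
- Forced comparison has the responses $\{z\mid z_1\ge z_2\}$ and $\{z\mid z_2\ge z_1\}$.
- The *clause query* $\mathsf{Cl}_c$, for $c\ge2$, has the responses $\{z\in2^c\mid z_i=b\text{ or }z_j=b'\}$ with $i\neq j$ and $b,b'\in 2$.
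- In the *frequency query* $\mathsf{Fr}_{a,c}$, the teacher claims $c$ labels, at least $a$ of which are correct. Its responses are the Hamming balls of radius $c-a$.

### 3.1 Game Semantics

We use the terminology of [26]. For a set $\mathcal H$ of hypotheses, the game type is
$$F(R,X)=(A^*)^c\times X^{\Gamma}+\mathcal H\times R\times X^{A^*}.$$
This says that in each round, the learner either names $c$ words and continues according to the response, or names a hypothesis and continues according to the counterexample. The game ends only when the teacher accepts a hypothesis. The teacher may be stateful and adversarial.

A *concept* is a pair $(M,m)$ of a DFA and a number $m\ge1$. We always write $n$ for the number of states of $M$.

- A response $\rho$ to $(w_1,\dots,w_c)$ is *consistent* with $(M,m)$ if $(M(w_1),\dots,M(w_c))\in\rho$.
- A counterexample $x$ to $H$ is consistent with $(M,m)$ if $H(x)\ne M(x)$ and $|x|\le m$.

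In the *blurred* variant, the teacher returns a pair $(x,y)$ instead of a counterexample. The pair is consistent with $(M,m)$ if $|x|,|y|\le m$ and $H$ differs from $M$ on $x$ or on $y$.

A concept is *still possible* if the game has not ended and all answers so far are consistent with it.

**Definition 3.4.** A learner is *polynomial* if there is a polynomial $p$ with the following property. Against every teacher, whenever a concept $(M,m)$ is still possible, the learner has performed at most $p(k,n,m)$ computation steps.

In particular, the learner finds $(M,m)$ within $p(k,n,m)$ rounds in the sense of [26]. The query $\Gamma$ is fixed, so $p$ may depend on it. We count time as well as rounds because, with unbounded time and hypothesis size, a majority vote over all automata learns from equivalence queries alone [3].

We consider two sets $\mathcal H$: DFAs and committees. A *committee* is a finite list of nondeterministic finite automata (NFAs). It accepts a word if more than half of its members do. Committees describe regular languages and can be evaluated in polynomial time.

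### 3.2 The Trichotomy

For $i\in\{1,\dots,c\}^c$, let
$$\mathrm{Chain}(i)=\{([i_1\le\theta],\dots,[i_c\le\theta])\mid \theta=0,\dots,c\}.$$
These are the label vectors that the numbers $i_1,\dots,i_c$ can have in number guessing.

**Definition 3.5.** A local query $\Gamma$ is *ordered* if for every $i\in\{1,\dots,c\}^c$, some response contains $\mathrm{Chain}(i)$. It is

- *void* if $2^c\in\Gamma$,
- *weak* if it is ordered and not void,
- *strong* if it is not ordered.

Void queries are ordered, so every local query belongs to exactly one class.

**Example 3.6.** The query $\mathsf{MQ}$ is strong. Forced comparison and all $\mathsf{Cl}_c$ are weak.

The query $\mathsf{Fr}_{a,c}$ is strong for $a>c/2$, because no response contains both constant vectors. It is weak for $1\le a\le c/2$. Indeed, sort the positions by $i_j$ and claim the labels $1,0,1,0,\dots$. This claim agrees with every vector of $\mathrm{Chain}(i)$ in at least $\lfloor c/2\rfloor$ positions.

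**Theorem 3.7 (Trichotomy).** *For a local query $\Gamma$ and committee hypotheses, a polynomial learner exists as follows.*

| $\Gamma$ | exact counterexamples | blurred counterexamples |
|---|---|---|
| void | no† | no |
| weak | **yes** | no |
| strong | yes | yes |

*The entry † assumes that Blum integers cannot be factored in probabilistic polynomial time. All other entries are unconditional. For strong queries, DFA hypotheses suffice.*

The entry † is known. For void $\Gamma$, every local query can be answered by $2^c$, so a polynomial learner would need equivalence queries only. It would then yield a polynomial-time PAC learner for DFAs with efficiently evaluable hypotheses [3]. Kearns and Valiant [15] show that such a learner can be used to factor Blum integers.

The other entries are Theorem 4.5, Theorem 5.2, and Proposition 5.3.

## 4 Learning from Any Non-Void Query

Fix a non-void query $\Gamma$ of arity $c$. In the analysis, we fix a concept $(M,m)$ and consider the part of the game during which it is still possible. The learner knows neither $n$ nor $m$.

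### 4.1 Candidates

**Lemma 4.1.** *Let $W$ be a finite set of words, and suppose every tuple in $W^c$ has been queried. Then at most $(|W|+1)^{c-1}$ maps $W\to 2$ agree with all responses, and they can be listed in polynomial time.*

*Proof.* A family of maps $W\to 2$ *shatters* a subset of $W$ if it realizes all labellings of that subset. The Sauer–Shelah lemma [21] states that a family shattering no set of size $c$ has at most $\sum_{i<c}\binom{|W|}{i}\le(|W|+1)^{c-1}$ members. Our family shatters no $c$ words, because the response to them omits a vector.

To list the maps, add the words one at a time. Extend each partial map in both ways, and discard the extensions that violate a response about the words added so far. The same bound holds after each step. ∎

The learner maintains a finite *sample* $S\subseteq A^*$, initially $\{\varepsilon\}$. Let $P(S)$ and $E(S)$ be the sets of prefixes and suffixes of words in $S$, and put
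$$W(S)=P(S)\cdot E(S).$$
Whenever $S$ grows, the learner queries all new tuples in $W(S)^c$. When it adds a counterexample $x$ to a hypothesis $H$, it also records the label $1-H(x)$.

A *candidate* is a map $g\colon W(S)\to 2$ that agrees with all responses and recorded labels. The restriction of $M$ to $W(S)$ is a candidate. Restricting a candidate to an earlier table gives a candidate of that earlier time.

**Definition 4.2.** Let $g\colon W(S)\to 2$. For $u,u'\in P(S)$, write $u\sim_g u'$ if $g(ue)=g(u'e)$ for all $e\in E(S)$. The NFA $N_g$ has

- the classes $[u]_g$ of $\sim_g$ as states, with initial state $[\varepsilon]_g$,
- a transition $([u]_g,a,[ua]_g)$ whenever $ua\in P(S)$ and $a\in A$,
- the classes $[u]_g$ with $g(u)=1$ as accepting states.

The *size* $\|g\|$ is the number of states of $N_g$ plus its number of distinct transitions.

**Lemma 4.3.** *Let $g\colon W(S)\to 2$.*

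1. *We have $N_g(x)=g(x)$ for all $x\in S$.*
2. *If $S\subseteq S'$ and $g'\colon W(S')\to 2$ extends $g$, then $\|g\|\le\|g'\|$. If equality holds, then $N_g$ and $N_{g'}$ are isomorphic.*
3. *If $g$ is the restriction of $M$, then $\|g\|\le(k+1)n$.*

*Proof.* (1) The classes of the prefixes of $x$ form a run on $x$. So it suffices to show that every run $q_0,\dots,q_l$ on $x$ is accepting exactly if $g(x)=1$.

Since $x_{>j}\in E(S)$, the value $g(u\,x_{>j})$ is the same for all $u\in q_j$. Call it $v_j$. The transition from $q_j$ to $q_{j+1}$ on the next symbol $a$ comes from some $u\in q_j$ with $ua\in q_{j+1}$. Hence
$$v_j=g(u\,a\,x_{>j+1})=v_{j+1}.$$
Finally, $v_0=g(x)$, and $v_l=1$ holds exactly if $q_l$ is accepting.

(2) Let $N^\circ$ be the part of $N_{g'}$ that consists of the states $[u]_{g'}$ with $u\in P(S)$ and the transitions $([u]_{g'},a,[ua]_{g'})$ with $ua\in P(S)$. Since $E(S)\subseteq E(S')$, the map $[u]_{g'}\mapsto[u]_g$ from $N^\circ$ to $N_g$ is well defined. It is surjective on states and on transitions, and it preserves the initial state and acceptance. So the size of $N^\circ$ lies between $\|g\|$ and $\|g'\|$. If these two are equal, then $N^\circ=N_{g'}$ and both surjections are bijections.

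(3) The state of $M$ reached by $u$ determines $[u]_g$. Together with $a$, it also determines $[ua]_g$. So there are at most $n$ states and $kn$ transitions. ∎

### 4.2 Phases

The learner works in *phases*. At the start of a phase, let $r$ be the least size of a candidate, and let $\mathcal G$ be the set of candidates of size $r$. Both remain fixed during the phase, while $S$ grows. A member $g\in\mathcal G$ is *alive* if some current candidate $g'$ of size $r$ extends it, and *dead* otherwise. The phase ends when all members are dead. By Lemma 4.1, the learner can determine which members are alive in time polynomial in the total length of $S$.

**Lemma 4.4.**

1. *If $g$ is alive with witness $g'$, then $N_g(x)=g'(x)$ for all $x$ in the current sample.*
2. *Dead members stay dead.*
3. *Always $r\le(k+1)n$, and there are at most $(k+1)n$ phases.*

*Proof.* (1) By Lemma 4.3(2), $N_g$ and $N_{g'}$ are isomorphic. Apply Lemma 4.3(1) to $g'$.

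(2) Restrict a witness for $g$ to the table of an earlier moment of the phase. The result was a candidate at that moment, it extends $g$, and it has size $r$ by Lemma 4.3(2).

(3) The restriction of $M$ is a candidate, so $1\le r\le(k+1)n$. Suppose that at the end of a phase some candidate has size at most $r$. Its restriction to the start of the phase was a candidate of size at most $r$. By minimality of $r$ and Lemma 4.3(2), both sizes equal $r$. So this restriction is an alive member of $\mathcal G$, a contradiction. Hence $r$ increases from phase to phase. ∎

Note that $\mathcal G$ need not contain the restriction of $M$. The true labelling only serves to bound $r$.

### 4.3 Proving Learner Run-Time

**Theorem 4.5.** *For every non-void local query of arity $c$, there is a polynomial learner with committee hypotheses that receives $O(ckn\log(cknm))$ counterexamples.*

*Proof.* The learner repeatedly proposes the committee $H$ of all $N_g$ with $g$ alive. It adds the counterexample $x$ to $S$ and records its label.

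At least half of the alive members satisfy $N_g(x)=H(x)$. Every new candidate takes the value $1-H(x)$ on $x$, so these members die by Lemma 4.4(1). A phase therefore receives at most $1+\log_2|\mathcal G|$ counterexamples.

Suppose that $t$ counterexamples have been received in total. Then $|P(S)|,|E(S)|\le tm+1$. By Lemma 4.1, every phase so far had $|\mathcal G|\le(tm+2)^{2(c-1)}$. With Lemma 4.4(3), we obtain
$$t\le 2c\,(k+1)\,n\,\log_2(tm+2).$$
This implies $t=O(ckn\log(cknm))$.

The learner has asked at most $(tm+1)^{2c}$ local queries. Listing the candidates, building their NFAs, and evaluating the committees take time polynomial in $k$, $t$, and $m$. ∎

The proof uses nothing about automata beyond Lemma 4.3, so it also applies to a larger class of languages.

**Corollary 4.6.** *The bounds of Theorem 4.5 hold, with efficiently evaluable hypotheses, for all languages $L$ whose Hankel matrix $(L(uv))_{u,v\in A^*}$ has rank at most $n$ over $\mathbb F_2$, where $n\geq1$.*

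*Proof.* For $g\colon W(S)\to\mathbb F_2$ and $u\in P(S)$, put $\mathrm{row}(u)=(g(ue))_{e\in E(S)}$. Let $V_g$ be the span of these rows. Let $T_{g,a}$ be the span of the pairs $(\mathrm{row}(u),\mathrm{row}(ua))$ with $ua\in P(S)$.

Redefine $N_g$ to have the state set $V_g$, the initial state $\mathrm{row}(\varepsilon)$, the $a$-transitions $T_{g,a}$, and the accepting states $z$ with $z(\varepsilon)=1$. We store bases of these spaces. Whether $N_g$ accepts a word is then decided by solving a linear system. Put
$$\|g\|=\dim V_g+\sum_{a\in A}\dim T_{g,a}.$$
We check the three items of Lemma 4.3.

1. Every $(z,z')\in T_{g,a}$ satisfies $z(ae)=z'(e)$ whenever $ae\in E(S)$, because the generators do. So $z_j(x_{>j})$ is constant along each run $z_0,\dots,z_l$ on $x\in S$. The rows of the prefixes of $x$ form such a run.
2. Let $N^\circ$ be spanned by the generators that come from $P(S)$. Dropping the coordinates outside $E(S)$ maps its spaces linearly onto those of $N_g$. If $\|g\|=\|g'\|$, then $N^\circ=N_{g'}$ and these maps are isomorphisms.
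3. If $g$ is the restriction of $L$, then each of the $k+1$ spaces is a linear image of a subspace of the Hankel row space. So each has dimension at most $n$.

The rest is unchanged, except for one possible additional phase with $r=0$. ∎

This covers unambiguous NFAs with $n$ states, and hence also decision trees (cf. [9]).

## 5 Case Study: Blurred Counterexamples

With membership queries, blurring does no harm, since one query identifies a true counterexample in the pair. We show that it separates strong queries from weak ones.

### 5.1 Strong Queries

A family $\mathcal K$ of maps $W\to 2$ *shatters a tree of depth $d$* if the inner nodes of the complete binary tree of depth $d$ can be labelled by words such that the following holds. For every path from the root to a leaf, some $g\in\mathcal K$ is $0$ on the words where the path turns left and $1$ on the words where it turns right.

**Lemma 5.1 (Shelah, Hodges [12]; see also [1]).** *For every $c$ there is a $d\geq1$ such that the following holds. If $\mathcal K$ shatters a tree of depth $d$, then there are $x_1,\dots,x_c\in W$ and $g_0,\dots,g_c\in\mathcal K$ with $g_\theta(x_i)=[i\le\theta]$ for all $i$ and $\theta$.*

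**Theorem 5.2.** *Let $\Gamma$ be strong. Every polynomial learner that uses $\mathsf{MQ}$ can be translated into a polynomial learner that uses $\Gamma$ and the same set of hypotheses. This holds for exact and for blurred counterexamples.*

*Proof.* We run copies of the given learner, starting with one copy and an empty set $W$. In each iteration, every copy performs one computation step. Equivalence queries are passed to the teacher. A copy that asks a membership query $w$ is split into two copies, which assume the answers $0$ and $1$, and $w$ is added to $W$.

After each iteration, we query all new tuples in $W^c$ and use Lemma 4.1 to list the family $\mathcal K$ of maps that agree with the responses. We delete every copy whose assumed answers agree with no member of $\mathcal K$.

Take $d$ from Lemma 5.1. Then $\mathcal K$ shatters no tree of depth $d$. Otherwise, for every $i\in\{1,\dots,c\}^c$, the response to $(x_{i_1},\dots,x_{i_c})$ would contain $\mathrm{Chain}(i)$, and $\Gamma$ would be ordered.

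After $s$ iterations, the histories of the surviving copies form a binary tree of depth at most $s$, whose inner nodes are labelled by the queried words. This tree contains no subdivision of the complete binary tree of depth $d$, because $\mathcal K$ would shatter it.

Let $f(s,d)$ be the largest number of leaves of such a tree. We have $f(s,0)=0$, and $f(0,d)=1$ for $d\ge1$. If the root has two children, then one of the two subtrees contains no such subdivision of depth $d-1$. Hence
$$f(s,d)\le f(s-1,d)+f(s-1,d-1),$$
and by induction $f(s,d)\le\sum_{i<d}\binom si\le(s+1)^{d-1}$.

So $|W|\le(s+1)^d$, and $s$ iterations take time polynomial in $s$, $k$, and $m$. While $(M,m)$ is possible, the copy that assumes the labels of $M$ survives, and all answers it has received are consistent with $(M,m)$. Thus $s$ is bounded by the polynomial of the given learner. ∎

Applying Theorem 5.2 to $L^*$ proves the last row of Theorem 3.7.

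### 5.2 Ordered Queries

In Example 2.1, an exact counterexample tells the learner whether a guess was too high or too low. A blurred one need not.

**Proposition 5.3.** *Let $\Gamma$ be ordered and $\ell\ge2$. In the blurred game with arbitrary hypotheses, there is a stateless teacher such that, for every learner, some concept $(M,\ell)$ with $n\le2\ell+2$ is still possible after $2^\ell-2$ rounds.*

*Proof.* We use the $2^\ell-1$ languages $L_\theta$ of Example 2.1. Given $(w_1,\dots,w_c)$, let $i_j$ be the rank of the value of $w_j$ among the distinct values in the tuple. The teacher returns a response that contains $\mathrm{Chain}(i)$. This response is consistent with every $L_\theta$.

Given a hypothesis $H$, the teacher uses the first applicable rule.

- If $H(0^\ell)=0$, it returns $(0^\ell,0^\ell)$.
- If $H(1^\ell)=1$, it returns $(1^\ell,1^\ell)$.
- Otherwise, there is an $x\in\{0,1\}^\ell$ with $H(x)=1$ and $H(x+1)=0$. It returns $(x,x+1)$.

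The first two answers are consistent with every $L_\theta$. In the third, $x$ is a counterexample if $\theta<x$, and $x+1$ is a counterexample if $\theta>x$. So each round excludes at most one $\theta$. ∎

This completes the proof of Theorem 3.7. It also shows that the translation of Theorem 5.2 exists *only* for strong queries.

## 6 Case Study: DFA Hypotheses

We return to exact counterexamples and now require every hypothesis to be a DFA.

**Definition 6.1.** A local query of arity $c\ge2$ is *pairwise* if each of its responses is contained in a response of $\mathsf{Cl}_c$.

Pairwise queries are not void. They include all $\mathsf{Cl}_c$ and all non-void queries of arity two.

A DFA for a majority vote may be exponentially large. However, the learner makes progress as soon as a counterexample contradicts a noticeable fraction of the committee. So the hypothesis only has to follow the committee where the vote is lopsided. We build such a DFA layer by layer, allowing the dissent to grow slightly with each input symbol.

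### 6.1 A Separation Lemma

Two subsets $B,C$ of a finite set *cross* if $B\cap C$, $B\setminus C$, $C\setminus B$, and the complement of $B\cup C$ are all non-empty.

We use the $\varepsilon$-net theorem [11] in the following form. For all $v$ and $\varepsilon>0$, there is a number $s$ with this property: if a family of subsets of a finite probability space shatters no $v$ points, then some set of at most $s$ points meets every member of measure greater than $\varepsilon$.

**Lemma 6.2.** *For every $c\ge 2$ there is a constant $\tau$ such that the following holds. Let $\mu$ be the uniform measure on a non-empty finite set. Let $\mathcal F$ be a family of subsets without $c$ pairwise crossing members, and let $\frac18\le\beta\le\frac13$. Then some set $T$ of at most $\tau$ points meets $C\setminus B$ for all $B,C\in\mathcal F$ with $\mu(B)\le\beta<\mu(C)$.*

*Proof.* Let $\mathcal M$ consist of the members of $\mathcal F$ with measure in $[\frac1{16},\frac12)$.

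*Pairs with $B,C\in\mathcal M$.* Two incomparable members of $\mathcal M$ that share a point cross. So an antichain in $\mathcal M$ covers each point at most $c-1$ times, and it has at most $16(c-1)$ members.

Consider the maximal sets $B^*$ among the members of $\mathcal M$ of measure at most $\beta$, and the minimal sets $C^*$ among those of measure greater than $\beta$. Each of these two families is an antichain. For each pair, $C^*\setminus B^*$ is non-empty, and we put one of its points into $T$. These are at most $256(c-1)^2$ points. They suffice because $B\subseteq B^*$ and $C^*\subseteq C$ for some pair.

*All other pairs.* Here $\mu(B)<\frac1{16}$ or $\mu(C)\ge\frac12$, so $\mu(C\setminus B)>\frac1{16}$.

The family $\mathcal F$ shatters no $c+2$ points $p,q,z_1,\dots,z_c$, because members with the traces $\{p,z_i\}$ would cross pairwise. By the Sauer–Shelah lemma, the differences $C\setminus B$ therefore have at most $(v+1)^{2c+2}$ traces on any $v$ points. This is less than $2^v$ for some $v$ that depends only on $c$. The $\varepsilon$-net theorem with $\varepsilon=\frac1{16}$ provides the remaining points of $T$. ∎

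### 6.2 The Learner

Fix a pairwise query $\Gamma$ of arity $c$. We first describe a *stage* with a length bound $D\ge1$. The stage starts with $S=\{\varepsilon\}$ and stops when a counterexample is longer than $D$. Put
$$\gamma=\frac1{8D},\qquad \beta_j=\frac18+j\gamma\quad(0\le j\le D).$$

The stage uses the candidates and phases of Section 4, and it divides each phase into *epochs*. Let $\Omega$ be the set of members alive at the start of an epoch. The epoch ends as soon as at least $\gamma|\Omega|$ of them are dead. For a word $x$ and $b\in2$, define the *dissent*
$$e_b(x)=\frac{|\{g\in\Omega\mid N_g(x)\ne b\}|}{|\Omega|}.$$
It does not change during the epoch, and computing it requires no queries.

Two words $u,u'\in A^j$ with $1\le j\le D$ are *apart* if, possibly after exchanging them, there are $v\in A^*$ and $b\in 2$ such that
$$uv,\ u'v\in S,\qquad e_b(uv)\le\beta_{j-1},\qquad e_b(u'v)>\beta_j.$$
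No word is apart from itself, and words that are apart remain so during the epoch.

In the manner of $L^\#$ [25], the learner keeps *bases* $U_j\subseteq A^j$ of pairwise apart words. Each epoch starts with $U_0=\{\varepsilon\}$ and $U_1=\dots=U_D=\emptyset$, and it repeats these steps until it ends.

- **(R1) Grow the bases.** For $j=1,\dots,D$, go through the words $ua\in U_{j-1}A$. Add $ua$ to $U_j$ if it is apart from all current members of $U_j$.
- **(R2) Propose a DFA $H$.** Its states are the words in the bases and a rejecting sink, and its initial state is $\varepsilon$. The $a$-successor of $u\in U_{j-1}$ is a word in $U_j$ that is not apart from $ua$. All transitions from $U_D$ and from the sink lead to the sink. A word $u$ is accepting if $e_1(u)<\frac12$.
- **(R3) Process the counterexample** $x=a_1\cdots a_l$, where $l\le D$. Add $x$ to $S$ with the label $b=1-H(x)$. Let $u_0,\dots,u_l$ be the run of $H$ on $x$. If $e_b(x)\le\beta_0$, take the least $j$ with $e_b(u_j\,x_{>j})>\beta_j$, and also add $u_{j-1}a_j\,x_{>j}$ and $u_j\,x_{>j}$ to $S$.

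The index $j$ in (R3) exists, because $H(x)\ne b$ gives $e_b(u_l)\ge\frac12>\beta_l$. It is positive because $e_b(x)\le\beta_0$. All words added to $S$ have length at most $D$.

**Lemma 6.3.** *Let $\tau$ be as in Lemma 6.2, and let $r$ be the size belonging to the current phase. During an epoch, $|U_j|\le r^\tau$ for all $j$. The epoch asks at most $1+kD\,r^{2\tau}$ equivalence queries.*

*Proof.* Consider a moment after (R1). Let $\Omega'\subseteq\Omega$ be the set of alive members, so $|\Omega\setminus\Omega'|<\gamma|\Omega|$. Choose a witness $g'$ for each $g\in\Omega'$. Let $\mathcal F$ consist of the sets
$$B_b(x)=\{g\in\Omega'\mid N_g(x)\ne b\}\qquad(x\in S,\ b\in2).$$

Any tuple of $c$ words of $S$ has been queried, and the response excludes a combination of labels for two of its positions. By Lemma 4.4(1), no $N_g$ with $g\in\Omega'$ realizes this combination. So $\mathcal F$ has no $c$ pairwise crossing members.

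Fix $j\ge1$ and put $\beta=\beta_{j-1}|\Omega|/|\Omega'|$, which lies in $[\frac18,\frac27]$. Apply Lemma 6.2 to obtain $T\subseteq\Omega'$. If $u,u'\in U_j$ are apart by means of $v$ and $b$, then
$$|B_b(uv)|\le\beta_{j-1}|\Omega|=(\beta_j-\gamma)|\Omega|<|B_b(u'v)|.$$
So some $g\in T$ satisfies $N_g(uv)\ne N_g(u'v)$. By Lemma 4.4(1), $g'(uv)\ne g'(u'v)$. Since $u,u'\in P(S)$ and $v\in E(S)$, the classes $[u]_{g'}$ and $[u']_{g'}$ differ.

Thus, if $|U_j|\ge 2$, the map $u\mapsto([u]_{g'})_{g\in T}$ is defined and injective on $U_j$. Each $N_{g'}$ has at most $r$ states, so $|U_j|\le r^\tau$.

Now consider (R3). If $e_b(x)>\beta_0$, then more than $|\Omega|/8\ge\gamma|\Omega|$ members contradict the recorded label, and the epoch ends. Otherwise, the minimality of $j$ gives $e_b(u_{j-1}a_j\,x_{>j})\le\beta_{j-1}$. So $u_{j-1}a_j$ and $u_j$ become apart, which they were not in (R2).

Every round of the epoch except possibly the last therefore makes a new pair in some $U_{j-1}A\times U_j$ apart. The bases only grow, so there are at most $kD\,r^{2\tau}$ such pairs. ∎

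**Theorem 6.4.** *For every pairwise local query, there is a polynomial learner with DFA hypotheses. It wins against every teacher who answers according to a fixed DFA. If that teacher returns shortest counterexamples, the total time is polynomial in $k$ and $n$ alone.*

*Proof.* Suppose that a stage has processed $t$ counterexamples. Each added at most three words of length at most $D$. By Lemma 4.1, every phase so far had $\ln|\mathcal G|\le2c\ln(3tD+2)$.

Each completed epoch multiplies the number of alive members by at most $1-\gamma$. So a phase has at most $1+8D\ln|\mathcal G|$ epochs. With $K=(k+1)n$, Lemmas 4.4 and 6.3 give
$$t\le K\cdot\bigl(1+16cD\ln(3tD+2)\bigr)\cdot\bigl(1+kD\,K^{2\tau}\bigr).$$
Hence $t$ is polynomial in $k$, $n$, and $D$. The same then holds for the size of the table, the number of candidates, and the time of the stage, apart from reading its final counterexample.

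The learner runs the stages $D=2^i$ for $i=0,1,2,\dots$. When a stage stops with last hypothesis $H$, the learner does two more things before starting the next one:

- It runs $L^*$ for $D$ steps. It answers the membership queries by $H$ and passes the equivalence queries to the teacher.
- It proposes the $i$-th DFA in a fixed enumeration by size.

While $(M,m)$ is possible, a stage can stop only if $D<m$. So the learner is polynomial. Against a teacher with a fixed DFA, every stage is finite, and the enumeration ensures that the game ends.

Finally, suppose that counterexamples are shortest. When a stage stops, $H$ is then correct on all words of length at most $D$. So $L^*$ receives correct answers during its $D$ steps. With shortest counterexamples, the running time of $L^*$ is polynomial in $k$ and $n$ [2], and the game ends once $D$ exceeds it. All hypotheses up to then have polynomial size, so their shortest counterexamples have polynomial length. ∎

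### 6.3 No Weakest Teacher

We say that $\Gamma$ *simulates* $\Gamma'$ if there is a constant $b$ with the following property. For any given tuple of words, at most $b$ $\Gamma$-queries and equivalence queries suffice either to end the game or to name a $\Gamma'$-response for the tuple that is consistent with every concept still possible. We write $\Gamma>\Gamma'$ if $\Gamma$ simulates $\Gamma'$ but not conversely.

**Corollary 6.6.** *We have*
$$\mathsf{MQ}>\mathsf{Cl}_2>\mathsf{Cl}_3>\cdots,$$
*and each of these queries admits a polynomial learner with DFA hypotheses. Moreover, every non-void $\Gamma$ of arity $c$ satisfies $\Gamma>\mathsf{Fr}_{1,c+1}$, and the latter query admits a polynomial learner with committee hypotheses.*

*Proof.* The learners are $L^*$ and those of Theorems 6.4 and 4.5. Each simulation from left to right takes one query on an initial part of the tuple. Also, $\mathsf{Cl}_{c+1}$ simulates $\mathsf{Fr}_{1,c+1}$. It therefore suffices to show that $\mathsf{Cl}_{c+1}$ simulates no non-void query of arity $c$.

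Let the given words $w_1,\dots,w_c$ be distinct. The teacher leaves their labels open and fixes the labels of other words when needed.

- If a queried tuple contains another word, the teacher fixes its label, unless it is fixed already. It returns a clause that this label satisfies.
- Otherwise, two positions $i\neq j$ of the tuple hold the same word. The teacher returns "$z_i=1$ or $z_j=0$".
- Given a hypothesis, the teacher picks a fresh word, fixes its label contrary to the hypothesis, and returns it.

After finitely many queries, every labelling of $w_1,\dots,w_c$ extends to a finite language that is still possible for large $m$. The only safe response is $2^c$. ∎

## 7 Related Work

Game types, possible concepts, and the running example of number guessing are taken from Wißmann [26]. Balcázar, Castro, and Guijarro [6] characterize the number of queries for abstract query protocols by a combinatorial dimension. This does not by itself give polynomial-time learners.

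The closest results on automata concern preferences. Hsiung, Biswas, and Chaudhuri [13] learn Moore machines from comparisons in which the teacher reports ties. For two outputs, this is a strong query. Shah et al. [23] allow arbitrary preferences among words with the same label, as forced comparison does. They also use membership queries and SAT solving, and they give no polynomial bound.

Angluin et al. [5] tolerate wrong answers at a cost polynomial in their number, whereas a frequency teacher may lie in every round. Learning from incomplete teachers [17, 19] aims at an automaton that separates two languages. Ibarra and Jiang [14] dispense with membership queries by requiring the least counterexample in a fixed order, while our counterexamples are arbitrary.

Local queries have long been studied in computability and complexity theory, under the names frequency computation [24], selectivity [22], approximability and verboseness [7, 8], and partial information [20]. Lemma 4.1 is a standard tool there [7]. The role of chains as the obstruction, and the use of trees without large complete subtrees, also come from that literature [8, 16, 24]. Theorem 5.2 transfers these ideas to learning games. Our main contribution is the weak case, where no such translation exists.

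Majority voting is the halving method [3, 18]. The automaton $N_g$ is a quotient of a prefix tree in the tradition of Biermann and Feldman [10]. Bases and apartness in Section 6 follow $L^\#$ [25], with a margin of votes in place of differing outputs.

## 8 Conclusions and Future Work

To learn automata in polynomial time, a learner does not need to be able to obtain the label of any word it chooses. With committees as hypotheses, it is enough that the teacher must always rule out one labelling of a bounded number of words. Such a query can replace membership queries in every learner, also with blurred counterexamples, exactly if it is not ordered, that is, if it reveals something in number guessing.

The main open problem is whether DFA hypotheses suffice for every weak query, for example for $\mathsf{Fr}_{1,3}$. Our argument does not extend directly, because the conclusion of Lemma 6.2 fails for the family of intervals on a line. It is also open whether the number of equivalence queries in Theorem 6.4 can be made logarithmic in $m$, as it is in Theorem 4.5. The degrees of our polynomials grow with the arity and have not been optimized. Finally, the proofs are not machine-checked, and it remains to formalize them in the framework of [26].
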